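\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Rat}{\mathbb{Q}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}

\begin{document}
\title{A Short Proof of Geometric Reachability\\ under Drift to a Finite Set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of Geometric Reachability}
\institute{}
\maketitle

\begin{abstract}
To approximate a reachability probability in a countable Markov chain, one
needs to know how soon the chain enters either the target or a state that
cannot reach it. Faure, Finkel and Ye proved that this time has geometric
tails, for every target, if the hitting time of some finite set has
geometric tails with suitably integrable prefactors. When a weight $w$
satisfies a geometric drift condition towards a finite sublevel set, they
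deduced exploration horizons in $O(\log(1/\varepsilon)+\log w(x))$, for
precision $\varepsilon$ and initial state $x$. We give a short,
self-contained proof of both theorems. Earlier arguments count and measure
the excursions from the finite set. Ours adds an explicit bounded function
to a weight, after which the weight contracts in expectation at every step
until the outcome is settled. The Markov property is needed only at time
one. For effective probabilistic well-structured transition systems, with an
upward-closed target and effectively given hypotheses, the constants are
computed from at most one run per state of the finite set.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\paragraph*{General context.}
Let $T$ be a set of states of a countable Markov chain, and let
$\widetilde T$ consist of the states that cannot reach $T$. Whether a run
visits $T$ is settled once it enters $F=T\cup\widetilde T$. Hence, if we
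estimate the probability of visiting $T$ from the first $n$ steps alone, the
error is at most the probability of avoiding $F$ for that long. This is the
principle of path enumeration~\cite{IN97,ABM07}. The error bound tends to
zero from every state exactly when the chain is \emph{decisive} with respect
to $T$~\cite{ABM07}. To choose $n$ in advance, one also needs a rate.

\paragraph*{Geometric reachability.}
Faure, Finkel and Ye~\cite{FFY26} obtain such a rate from every initial
state. Their central result~\cite[Theorem~3]{FFY26} transfers geometric tail
bounds from the hitting time of a finite set $A$ to that of $F$, under an
integrability assumption on the prefactors. It leads to logarithmic horizons
under a drift condition~\cite[Theorem~4]{FFY26}, and so to their results on
lossy channel systems. Their proof regards suitably spaced visits to $A$ as
attempts to enter $F$. It bounds the number of attempts, bounds the
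exponential moments of the times at which they start, and balances the two
estimates. A separate transitivity lemma deals with initial states outside
$A$, and a stopped supermartingale connects the drift condition to this
construction.

\paragraph*{Eagerness and drift theory.}
For runs starting in a finite eager attractor, a related transfer theorem is
due to Abdulla, Ben Henda, Mayr and Sandberg~\cite[Theorem~6.1]{ABMS06}. In
the theory of $\psi$-irreducible chains, the transfer of exponential moments
from one set to another is classical: see Meyn and
Tweedie~\cite[Theorem~15.2.1]{MT93}, and DuPre~\cite[Corollary~2.4]{DuPre23}
for an effective formulation. These results also rest on decomposing a run
along its successive visits to the first set.

\paragraph*{Our approach.}
We do not decompose runs. Suppose that a weight $w\geq1$ contracts in
expectation outside $A$, and consider
\[
  V=w+K(1-g),\qquad\text{where } g(x)=\Exp_x[2^{-\tau_F}]
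\]
and $\tau_F$ is the hitting time of $F$. Outside $F$, the function $g$
doubles in expectation at each step, so the added term decreases by exactly
$Kg$. Since $g$ is positive and $A$ is finite, a large $K$ pays for the
increase of $w$ on $A$. Since the added term is bounded, $V$ remains
comparable to $w$. Thus $V$ contracts everywhere outside $F$, and the tail
bound follows by induction.

Several ingredients are borrowed. Deriving tail bounds from a contracting
weight, and building such a weight from a generating function of a hitting
time, are standard; see~\cite{Hajek82} and~\cite[Section~15.2]{MT93}.
Dominating the indicator of a set by averaged probabilities of reaching the
target is used for first moments in~\cite[Section~11.3]{MT93}. The idea of
replacing excursion estimates by a one-step contraction for a modified
weight comes from Hairer and Mattingly's proof of Harris'
theorem~\cite{HM11}. They add a constant to the weight and assume a one-step
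minorization on a sublevel set. Here $F$ may be many steps away from $A$.
Adding $K(1-g)$ overcomes this without passing to an iterate of the kernel
or enlarging $A$. We do not know of an earlier proof of the transfer that
uses this correction.

\paragraph*{Contributions.}
What we contribute is the proof. From a single lemma we recover:
\begin{itemize}
  \item \emph{Transfer from a finite set.} If a finite set $A$ is
  geometrically reachable, and its prefactor has finite expectation after
  one step from each state of $A$, then $T\cup\widetilde T$ is geometrically
  reachable for every $T$ (Theorem~\ref{thm:finite}). This
  contains~\cite[Theorem~3]{FFY26}, where the expectation is controlled from
  all states and at all times.
  \item \emph{A priori horizons.} Under the drift and finiteness assumptions
  of~\cite[Theorem~4]{FFY26}, any horizon above
  $L\log((w(x)+K)/\varepsilon)$ suffices, for two integers $K$ and $L$
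  independent of $x$ and $\varepsilon$ (Theorem~\ref{thm:horizon}).
  \item \emph{Effectiveness.} For effective probabilistic well-structured
  transition systems (pWSTS) and upward-closed targets, both bounds can be
  computed from effectively given hypotheses
  (Proposition~\ref{prop:effective}), as
  in~\cite[Propositions~11 and~13]{FFY26}.
\end{itemize}

\paragraph*{Roadmap.}
Notation is fixed in Section~\ref{sec:preli}. The lemma and the transfer
theorem are proved in Section~\ref{sec:geo}. Horizons and their computation
are the subject of Section~\ref{sec:horizons}.

\section{Preliminaries}
\label{sec:preli}

\subsection{Markov chains}

Throughout, $(S,P)$ is a Markov chain on a countable set $S$, with
transition probabilities $P(x)(y)$. It need be neither irreducible nor
finitely branching. We write $\Prob_x$ and $\Exp_x$ for the law and the
expectation of the process $(X_n)_{n\geq0}$ started at $x$. For
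$h\colon S\to[0,\infty)$, put
\[
  Ph(x)=\Exp_x[h(X_1)]=\sum_{y\in S}P(x)(y)\,h(y)\in[0,\infty].
\]
A \emph{run} is a sequence of states in which each step has positive
probability. The hitting time of $D\subseteq S$ is
$\tau_D=\inf\{n\geq0: X_n\in D\}$, with $\inf\emptyset=\infty$. Conditioning
on the first step gives
\begin{equation}
\label{eq:first-step}
  \Exp_x[\varphi(\tau_D)]=\sum_{y\in S}P(x)(y)\,\Exp_y[\varphi(1+\tau_D)]
  \qquad(x\notin D)
\end{equation}
for every non-negative function $\varphi$ on $\Nat\cup\{\infty\}$. We use
the Markov property in no other way.

We fix an arbitrary target $T\subseteq S$, and set
\[
  \widetilde T=\{x\in S:\Prob_x(\tau_T<\infty)=0\},
  \qquad F=T\cup\widetilde T .
\]
Every state has a run to $F$: either it has a run to $T$, or it already lies
in $\widetilde T$.

\begin{definition}[Geometric reachability and truncation sets \cite{FFY26}]
We call $D\subseteq S$ \emph{geometrically reachable}, with prefactor
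$C\colon S\to(0,\infty)$ and rate $\beta\in(0,1)$, when
$\Prob_x(\tau_D>n)\leq C(x)\beta^n$ for all $x\in S$ and $n\in\Nat$. For
$\varepsilon\in(0,1)$ and $x\in S$, the \emph{truncation set} is
$n_T^*(\varepsilon,x)=\{n\in\Nat:\Prob_x(\tau_F>n)\leq\varepsilon\}$.
\end{definition}

A run that first enters $T$ after time $n$ avoids $F$ up to time $n$.
Therefore $\Prob_x(\tau_T\leq n)$ is within $\varepsilon$ of
$\Prob_x(\tau_T<\infty)$ whenever $n\in n_T^*(\varepsilon,x)$.

\subsection{Effectiveness}

Only Section~\ref{sec:computing} involves \emph{effective
pWSTS}~\cite{FFFY26}. Their states carry a decidable well-quasi-order, and
the targets are the upward closures $T={\uparrow}B$ of finite sets $B$. We
need just three of their properties:
\begin{description}
  \item[(E1)] the successors of a given state can be recursively enumerated;
  \item[(E2)] given $x$ and $y$, one can compute arbitrarily short rational
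  intervals containing $P(x)(y)$;
  \item[(E3)] given $B$, membership in $T={\uparrow}B$ and in $\widetilde T$
  is decidable.
\end{description}
The first two belong to the definition. The third is supplied by the
backward coverability algorithm~\cite{ACJT00,FS01}, which computes a finite
set whose upward closure is $S\setminus\widetilde T$.

\section{Geometric reachability}
\label{sec:geo}

\subsection{Correcting a weight function}

Let $g(x)=\Exp_x[2^{-\tau_F}]$, with $2^{-\infty}=0$. A run from $x$ to $F$
of length $k$ and probability $p$ gives $g(x)\geq2^{-k}p$. Together
with~\eqref{eq:first-step}, this shows that
\begin{equation}
\label{eq:g}
  0<g\leq1\ \text{ on } S,\qquad Pg=2g\ \text{ on } S\setminus F.
\end{equation}

\begin{lemma}
\label{lem:correction}
Let $w\colon S\to[1,\infty)$, $\rho\in(0,1)$ and $K\in[0,\infty)$ satisfy
$Pw\leq\rho w+Kg$ on $S\setminus F$. Then, for all $x\in S$ and $n\in\Nat$,
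\[
  \Prob_x(\tau_F>n)\leq\big(w(x)+K\big)\beta^n,
  \qquad\text{where }\beta=1-\frac{1-\rho}{1+K}\in(0,1).
\]
\end{lemma}

\begin{proof}
Put $V=w+K(1-g)$, so that $1\leq V\leq w+K\leq(1+K)w$. On $S\setminus F$,
the hypothesis and~\eqref{eq:g} give
\[
  PV\leq\rho w+Kg+K(1-2g)=V-(1-\rho)w\leq\beta V.
\]
Let $u_n(x)=\Prob_x(\tau_F>n)$. We have $u_0\leq1\leq V$. Moreover,
$u_{n+1}$ vanishes on $F$, and equals $Pu_n$ elsewhere
by~\eqref{eq:first-step}. By induction,
$u_n\leq\beta^nV\leq\beta^n(w+K)$. \qed
\end{proof}

\subsection{Transfer from a finite set}

\begin{theorem}
\label{thm:finite}
Suppose that a finite non-empty set $A\subseteq S$ is geometrically
reachable, with prefactor $C_A$ and rate $\beta_A$, and that
$\Exp_a[C_A(X_1)]<\infty$ for each $a\in A$. Then, whatever the target
$T\subseteq S$, the set $T\cup\widetilde T$ is geometrically reachable.
\end{theorem}

\begin{proof}
Let $\rho=(1+\beta_A)/2$, and define
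\[
  w(x)=\sum_{n\geq0}\rho^{-n}\,\Prob_x(\tau_A\geq n),
  \qquad
  \bar w(x)=1+\frac{C_A(x)}{\rho-\beta_A}.
\]
The term $n=0$ equals $1$, and each term with $n\geq1$ is at most
$C_A(x)\beta_A^{n-1}\rho^{-n}$. Hence $1\leq w\leq\bar w$. For $x\notin A$,
applying~\eqref{eq:first-step} to each term gives
\[
  Pw(x)=\sum_{n\geq0}\rho^{-n}\,\Prob_x(\tau_A\geq n+1)
       =\rho\big(w(x)-1\big)\leq\rho w(x).
\]
On the finite set $A$, we have $P\bar w<\infty$ and $g>0$. We can thus
choose a finite $K\geq\max_{a\in A}P\bar w(a)/g(a)$, and then $Pw\leq Kg$ on
$A$. So Lemma~\ref{lem:correction} applies, and $F$ is geometrically
reachable with prefactor $\bar w+K$ and rate $1-(1-\rho)/(1+K)$. \qed
\end{proof}

\begin{remark}
\label{rem:f}
The assumption in~\cite[Theorem~3]{FFY26} is that
$\Exp_x[C_A(X_k)]\leq f(C_A(x),k)$ for all $x\in S$ and $k\in\Nat$, for some
real-valued function $f$. Taking $x\in A$ and $k=1$ gives ours, so that
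theorem follows in full.
\end{remark}

\begin{example}[Integrability cannot be omitted]
Take $S=\Nat\cup\{t\}$, $A=\{0\}$ and $T=\{t\}$. From $0$, the chain goes to
$t$ with probability $1/2$, and to each $k\geq1$ with probability
$1/(2k(k+1))$. From $k\geq1$ it goes to $k-1$, and from $t$ to $0$. From
every state, $\tau_A$ is finite and deterministic, so $A$ is geometrically
reachable. However, $F=\{t\}$, and the first jump alone gives
$\Prob_0(\tau_F>n)\geq\sum_{k\geq n}1/(2k(k+1))=1/(2n)$ for $n\geq1$.
\end{example}

\begin{remark}
The lemma also covers the boundedly coarse chains
of~\cite[Section~4]{FFY26}, for which $\Prob_x(\tau_F\leq\ell)\geq\delta$
for some $\ell\in\Nat$, some $\delta>0$ and all $x$. Then
$g\geq2^{-\ell}\delta$, and the choice $w=1$, $\rho=1/2$, $K=2^\ell/\delta$
gives a prefactor independent of $x$.
\end{remark}

\section{A priori horizons}
\label{sec:horizons}

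\subsection{Horizons from a drift condition}

When a weight is given, Lemma~\ref{lem:correction} applies to it directly,
and the hitting time of $A$ plays no role. The next statement
is~\cite[Theorem~4]{FFY26}, with an explicit form for the horizon.
Logarithms are natural.

\begin{theorem}
\label{thm:horizon}
Let $w\colon S\to\Rat_{\geq1}$ satisfy $Pw\leq\lambda w+b$ on $S$, where
$\lambda\in(0,1)$ and $b\geq1$. Suppose that
$A=\{x\in S:w(x)\leq2b/(1-\lambda)\}$ is finite and non-empty. For each
$T\subseteq S$, there are positive integers $K$ and $L$ with the following
property. For $x\in S$ and rational $\varepsilon\in(0,1)$, let
\[
  v=L\log\frac{w(x)+K}{\varepsilon},
  \qquad \mathcal N_T(\varepsilon,x)=\lceil q\rceil,
\]
where $q$ is any rational in $[v,v+1]$. Then:
\begin{enumerate}
  \item $\mathcal N_T(\varepsilon,x)$ is obtained from $w(x)$ and
  $\varepsilon$ by one use each of $+$, $/$, $\log$ and $\times$, then a
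  rational approximation from above and a ceiling;
  \item $\mathcal N_T(\varepsilon,x)\in n_T^*(\varepsilon,x)$;
  \item $\mathcal N_T(\varepsilon,x)\leq
  L\big(\log(1/\varepsilon)+\log w(x)\big)+L\log(1+K)+2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\rho=(1+\lambda)/2$, and choose integers
\begin{equation}
\label{eq:KL}
  K\geq\max_{a\in A}\frac{b}{g(a)},\qquad L\geq\frac{1+K}{1-\rho}.
\end{equation}
On $A$ we have $b\leq Kg$, and outside $A$ we have $b\leq(\rho-\lambda)w$.
Hence $Pw\leq\rho w+Kg$ on $S$, and Lemma~\ref{lem:correction} gives
\[
  \Prob_x(\tau_F>n)\leq\big(w(x)+K\big)(1-1/L)^n
  \leq\big(w(x)+K\big)e^{-n/L}.
\]
The right-hand side is at most $\varepsilon$ for $n\geq v$. As
$\lceil q\rceil\geq v>0$, this proves item~2. Item~1 is read off the
formula. Item~3 follows from $\lceil q\rceil\leq v+2$ and
$w+K\leq(1+K)w$. \qed
\end{proof}

\begin{example}[Lossy channels]
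Consider a channel system with finitely many control states, channels and
message types. At each step, every message is lost with probability
$p\in(0,1)$, and then at most $m<\infty$ messages are added in expectation.
This includes the pLCS and $\nu$-pLCS of~\cite{FFY26}. As in that paper, let
$w(x)$ be one plus the number of messages in $x$. Then
$Pw\leq(1-p)w+m+1$, the sublevel sets of $w$ are finite, and $w=1$ when the
channels are empty. Theorem~\ref{thm:horizon} thus applies to every target,
with $\lambda=1-p$ and $b=m+1$.
\end{example}

\begin{remark}
We chose the discount $1/2$ for simplicity, and do not claim that our
constants improve on those of~\cite{FFY26}. The factor $2^{-k}$ attached to
a run of length $k$ can be avoided. For $\ell\geq1$, the function
$g_\ell(x)=\Exp_x[(1+1/\ell)^{-\tau_F}]$ satisfies $Pg_\ell=(1+1/\ell)g_\ell$
outside $F$. With $V=w+K(1-g_\ell)$, the proof of
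Lemma~\ref{lem:correction} works under the hypothesis
$Pw\leq\rho w+Kg_\ell/\ell$. If $\Prob_a(\tau_F\leq\ell)\geq\delta>0$ for
all $a\in A$, then $g_\ell\geq\delta/e$ on $A$, so
Theorem~\ref{thm:horizon} holds with $K=\lceil eb\ell/\delta\rceil$.
\end{remark}

\subsection{Computing the constants}
\label{sec:computing}

In both theorems, the target affects the constants only through positive
lower bounds for $g$ on $A$. Neither $g$ nor $V$ has to be evaluated.

\begin{proposition}
\label{prop:effective}
Consider an effective pWSTS, a given finite set $B$ and the target
$T={\uparrow}B$.
\begin{enumerate}
  \item In the setting of Theorem~\ref{thm:finite}, suppose that
  $C_A\colon S\to\Rat_{>0}$ is computable, and that we are given $A$, a
  rational rate $\beta_A$, and rationals $c_a\geq\Exp_a[C_A(X_1)]$ for
  $a\in A$. Then a rational rate and a prefactor $S\to\Rat_{\geq1}$ for
  $T\cup\widetilde T$ can be computed.
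  \item In the setting of Theorem~\ref{thm:horizon}, suppose that $w$ is
  computable, and that we are given $A$ and rational $\lambda$ and $b$. Then
  a function $\mathcal N_T$ as in that theorem can be computed.
\end{enumerate}
\end{proposition}

\begin{proof}
For each $a\in A$, we first compute a rational $\gamma_a$ with
$0<\gamma_a\leq g(a)$. Test whether $a\in F$, using (E3). If so, take
$\gamma_a=1$. Otherwise there is a run $a=y_0,\dots,y_k\in T$, and we find
one by dovetailing the enumerations of (E1). By (E2), we can refine the
approximation of each $P(y_{i-1})(y_i)>0$ until its lower endpoint $p_i$ is
positive. Take $\gamma_a=2^{-k}p_1\cdots p_k$.

For item~1, use the proof of Theorem~\ref{thm:finite} with
$K=\max_{a\in A}\gamma_a^{-1}\big(1+c_a/(\rho-\beta_A)\big)$. The prefactor
$\bar w+K$ and the rate $1-(1-\rho)/(1+K)$ are then rational and computable.
For item~2, take $K=\lceil b/\min_{a\in A}\gamma_a\rceil$ and
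$L=\lceil2(1+K)/(1-\lambda)\rceil$, which satisfy~\eqref{eq:KL}. To obtain
$q$, compute a rational within $1/2$ of $v+1/2$. \qed
\end{proof}

If the function $f$ of Remark~\ref{rem:f} is computable and rational-valued,
as assumed in~\cite[Proposition~11]{FFY26}, item~1 applies with
$c_a=f(C_A(a),1)$.

\section{Conclusion}
\label{sec:conclusion}

Suppose that a weight $w\geq1$ contracts in expectation outside a finite
set, and has finite one-step expectation on that set. A bounded correction
then makes it contract outside $T\cup\widetilde T$, for any given target
$T$. The transfer theorem of~\cite{FFY26} is this fact applied to a
generating function of the hitting time of the finite set, and the horizon
theorem is the same fact applied to the given weight.

\end{document}
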